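# Gradient structures on shape spaces and convergence of Hebbian/anti-Hebbian whitening flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the averaged learning flows of two networks that whiten the principal subspace of a positive definite covariance matrix $A$ by local rules. For the leak-free network with interneurons, we prove that if the lateral gain $\kappa$ exceeds 1, then every solution converges and almost every solution whitens a principal subspace. For the network with direct lateral connections and $\kappa>2\|A\|$, every solution that exists for all time converges. Moreover, almost every solution whose initial weights satisfy explicit upper bounds exists for all time and whitens a principal subspace. With at least two outputs, nonconvergent solutions exist for every $A$ when $\kappa<1$ and $\kappa<\|A\|$, respectively.

**Key words.** Principal subspace analysis, whitening, local learning rules, matrix flows, shape manifold, gradient flows, Łojasiewicz inequality.

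## 1 Introduction

Let $A$ be the $n\times n$ covariance matrix of an input signal $x$. We assume that $A$ is positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and we fix $1\le p<n$. A learning flow achieves *principal subspace whitening* (PSW) if its $n\times p$ filter matrix converges to a matrix $X$ that spans an eigenspace associated with the $p$ largest eigenvalues and satisfies $X^TAX=I$.

Networks designed to do this with local learning rules have feedforward weights $Y\in\mathbb R^{n\times p}$ and a positive definite lateral matrix $M$. Their output is $X^Tx$ and their output covariance is $C$, where
$$X=YM^{-1},\qquad C=X^TAX .$$
If the outputs inhibit each other directly, the averaged learning rules form the *direct flow*
$$\dot Y=AX-Y,\qquad \dot M=\kappa(C-I). \tag{1}$$
This is the PSW network of Pehlevan, Sengupta and Chklovskii [PSC18, (30)], with $Y=W^T$ and gain $\kappa=1/(2\tau)$. If inhibition passes through $l\ge p$ interneurons with weights $V\in\mathbb R^{p\times l}$, one obtains the *interneuron flow*
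$$\dot Y=AX-Y,\qquad \dot V=\kappa(C-I)V,\qquad M=VV^T. \tag{2}$$
This is the leak-free form of a circuit that goes back to Plumbley [Plu93]; see also [PC15, LPC23]. (A leak would add a positive multiple of $I$ to $M$.)

For nonlocal principal component flows, Yoshizawa *et al.* [YHS01] obtained global convergence by finding a metric in which the flow is a gradient. Much less is known for local rules, which descend a payoff in some weights and ascend it in others. For (1), the analysis in [PSC18] concerns linear stability. Global results are recent and concern the non-whitening network, in which $C-I$ is replaced by $C-M$. Centorrino *et al.* [CBR25] treat it with infinitely separated time scales, subject to two conjectures. Lipshutz and Lipshutz [LL26] treat it for one value of the gain, at which $Y^TY-M^2$ decays exponentially. Seung's general criterion for descent-ascent flows [Seu19] requires global curvature bounds that fail here. We know of no global result for (1) or (2).

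Our starting point is the idea of Absil [Abs] of following a matrix through its *shape*, that is, its class modulo left multiplication by orthogonal matrices. In [Abs] the shape dynamics is chosen by the designer. Here it is imposed by locality, and we use it to uncover a cost function and a metric. The flow (2) induces a gradient flow on a quotient that retains only the shape $V^TV$ of $V$. Along (1), the shapes of $Y$ and $M$ obey a linear relation that does not involve $A$. This relation, a counterpart of the identity in [LL26], supplies coordinates in which (1) is eventually a gradient flow.

The outcome is as follows.

- For $\kappa>1$, all solutions of (2) converge and almost all achieve PSW. For $p\ge2$, the threshold 1 is exact for every $A$.
- For $\kappa>2\lambda_1$, all solutions of (1) that exist for all time converge. Almost every initial state with $\|Y\|^2<\kappa$ and $\|M\|<\kappa$ gives such a solution and achieves PSW. For $p\ge2$ and every $A$, the threshold cannot be lowered below $\lambda_1$.

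Neither threshold depends on the dimensions or on spectral gaps. Much of the proof concerns singular $M$, where both vector fields are undefined.

Section 2 fixes notation and describes the equilibria. Sections 3 and 4 treat the interneuron flow and the direct flow. Section 5 examines small gains and collects the results in Theorem 5.3.

## 2 Whitening flows and their equilibria

The state space of (1) consists of all pairs $(Y,M)$ with $M\succ0$. That of (2) consists of all pairs $(Y,V)$ with $V$ of rank $p$. No rank condition is imposed on $Y$. We write $|\cdot|$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product and $\|\cdot\|$ for the spectral norm. "Null" and "almost every" refer to Lebesgue measure. Positive constants $c$, and the constants implicit in $\lesssim$ and $O(\cdot)$, may depend on the solution but not on time.

The ordered eigenvalues of a smooth symmetric matrix function $S(t)$ are locally Lipschitz. For almost all $t$, each has derivative $u^T\dot Su$ for some associated unit eigenvector $u$. Differential inequalities for eigenvalues are understood in this sense.

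We use the gradient inequality of Łojasiewicz [Loj84] in the following form. If $f$ is analytic near a compact set and $a\in\mathbb R$, there are $\theta\in(0,1)$ and $c>0$ such that $|\nabla f|\ge c|f-a|^\theta$ at all points of that set where $|f-a|\le c$. It implies that a Riemannian gradient trajectory of an analytic function converges if it stays in a compact set.

A state is an equilibrium of (1) or (2) if and only if $AY=YM$ and $C=I$. Then $\operatorname{span}(X)=\operatorname{span}(Y)$ is a $p$-dimensional invariant subspace on which $A$ has the eigenvalues of $M$.

**Definition 2.1** *An equilibrium of (1) or (2) is* principal *if $M$ has eigenvalues $\lambda_1,\dots,\lambda_p$. An equilibrium of a vector field is* linearly unstable *if the linearization has an eigenvalue with positive real part.*

Convergence to a principal equilibrium implies PSW.

**Lemma 2.2** *For a smooth vector field, the initial states whose solutions converge to linearly unstable equilibria form a null set.*

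*Proof.* By the centre-stable manifold theorem [Shu87, Theorem III.7], each such equilibrium has a neighbourhood in which the points whose forward trajectories never leave form a null set. Countably many of these neighbourhoods cover all such equilibria. The flow maps at integer times are local diffeomorphisms, so they pull null sets back to null sets. $\square$

**Lemma 2.3** *For every $\kappa>0$, the nonprincipal equilibria of (1) and (2) are linearly unstable.*

*Proof.* (For (1) this is in [PSC18].) There are eigenpairs $(\lambda,v)$ of $A$ and $(\mu,u)$ of $M$ with $Y^Tv=0$ and $\lambda>\mu$. Perturb $Y$ by $vu^T$ and keep the lateral weights fixed. Then $C$ is unchanged to first order, so this perturbation is an eigenvector of the linearization with eigenvalue $\lambda/\mu-1>0$. $\square$

Along (2), the pair $(Y,M)$ obeys the closed system
$$\dot Y=AX-Y,\qquad \dot M=\kappa\big((C-I)M+M(C-I)\big). \tag{3}$$
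For each $l\ge p$, the map $V\mapsto VV^T$ is a surjective submersion onto the positive definite cone. Hence almost-everywhere statements about $(Y,M)$ do not depend on $l$. Moreover $V(t)=V_0(t)Q$, where $Q$ is constant with orthonormal rows and $(Y,V_0)$ solves (2) with $V_0$ square. We therefore take $l=p$ in the proofs.

## 3 The interneuron flow on the shape manifold

In this section $\kappa>1$. The orthogonal group $O_p$ acts on the states by $(Y,V)\mapsto(YQ^T,QV)$. The matrices
$$U=A^{1/2}YV^{-T},\qquad N=V^TV$$
are coordinates on the quotient, and $(Y,V)\mapsto(U,N)$ is a submersion. Put $L=A-\kappa UU^T$.

**Theorem 3.1** *The flow (2) induces the flow*
$$\dot U=LUN^{-1}+(\kappa-1)U,\qquad \dot N=2\kappa(U^TU-N) \tag{4}$$
*on the quotient. This is the gradient descent flow of the polynomial*
$$E=\tfrac14|A-UU^T|^2+\tfrac{\kappa-1}4|U^TU-N|^2$$
*in the metric $|dU\,N^{1/2}|^2+\frac{\kappa-1}{4\kappa}|dN|^2$. All solutions of (2) exist for all $t\ge0$ and are bounded.*

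*Proof.* Since $C=V^{-T}U^TUV^{-1}$, we have
$$\dot V=\kappa V^{-T}(U^TU-N). \tag{5}$$
This gives the equation for $N$. Using $V^{-1}V^{-T}=N^{-1}$, it also gives
$$\dot U=AUN^{-1}-U-\kappa U(U^TU-N)N^{-1},$$
which is (4). Next,
$$\nabla_UE=-LU-(\kappa-1)UN=-\dot UN,\qquad \nabla_NE=-\tfrac{\kappa-1}{4\kappa}\dot N. \tag{6}$$
This proves the gradient property. As $E$ is coercive, $U$ and $N$ are bounded, and so are $V$ and $Y$. Finally $N(t)\succeq e^{-2\kappa t}N(0)$, so $V$ cannot become singular in finite time. $\square$

The first term of $E$ is the type of cost used for Oja's flow in [YHS01]. Our metric degenerates when $N$ becomes singular, so convergence needs a further argument. Let $\rho(t)$ be the speed in this metric, so that $\dot E=-\rho^2$.

**Lemma 3.2** *Both $\rho$ and $\rho^2$ are integrable, and $(U,N)$ converges to a pair $(U_*,N_*)$ with $N_*=U_*^TU_*$. The limit $L_*$ of $L$ is invertible and has a positive eigenvalue.*

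*Proof.* The cost $E$ decreases to a limit $E_*$, so $\rho^2$ is integrable. By (6), $|\nabla E|\lesssim\rho$. For large $t$, as long as $E>E_*$, the gradient inequality gives
$$-\tfrac d{dt}(E-E_*)^{1-\theta}\ge c\rho.$$
If $E$ reaches $E_*$, then $\rho$ vanishes afterwards. Hence $\rho$ is integrable. Since $|\dot N|+|\dot UN|\lesssim\rho$, both $N$ and $UN$ converge. Let $N_*=\lim N$.

Choose $t_k\to\infty$ with $\rho(t_k)\to0$ and $U(t_k)\to U_*$. By (6), $U_*^TU_*=N_*$ and $AU_*=U_*N_*$. Thus $\operatorname{span}(U_*)$ is invariant under $A$, and $U_*U_*^T=A\Pi$, where $\Pi$ is the orthogonal projector onto this span. The matrix $L_*:=A(I-\kappa\Pi)$ is invertible. It has a positive eigenvalue because $p<n$.

While $L$ stays in a small closed ball around $L_*$, its inverse is bounded. The identity
$$LUN^{-1/2}=\dot UN^{1/2}-(\kappa-1)UN^{1/2}$$
then gives $|UN^{-1/2}|\lesssim1+\rho$, and therefore
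$$|\dot L|\le2\kappa|\dot UN^{1/2}|\,|UN^{-1/2}|\lesssim\rho+\rho^2 .$$
The right side is integrable and $L(t_k)\to L_*$. So $L$ eventually remains in the ball and converges to $L_*$. Taking traces gives $|U|\to|U_*|$.

Let $P$ be the orthogonal projector onto the range of $N_*$. Convergence of $UN$ gives $UP\to U_*P=U_*$. Hence $|U(I-P)|^2=|U|^2-|UP|^2\to0$. $\square$

**Lemma 3.3** *The weights $(Y,V)$ converge. For almost every initial state, $N_*$ is invertible.*

*Proof.* By (5), $|\dot V|=\frac12|N^{-1/2}\dot N|$, and $Y=A^{-1/2}UV^T$. If $N_*$ is invertible, convergence follows from Lemma 3.2. Suppose that $N_*$ has rank $r<p$.

*Step 1: rate of degeneration.* After a permutation of the columns of $V$, the leading $r\times r$ block $N_{11}$ has an invertible limit. (Empty blocks are omitted if $r=0$.) Define
$$J=\begin{bmatrix}-N_{11}^{-1}N_{12}\\ I\end{bmatrix},\quad \Sigma=J^TNJ,\quad Z=UJ,\quad \sigma=\operatorname{tr}\Sigma,\quad \varepsilon=|Z\Sigma^{-1/2}|^2 .$$
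Then
$$NJ=\begin{bmatrix}0\\ \Sigma\end{bmatrix},\qquad N^{-1}=\operatorname{diag}(N_{11}^{-1},0)+J\Sigma^{-1}J^T. \tag{7}$$
Since $N_*$ has rank $r$, we have $\Sigma\to0$. Since $N_*=U_*^TU_*$, we also have $Z\to0$. As $\dot J^TNJ=0$,
$$\dot\Sigma=2\kappa(Z^TZ-\Sigma). \tag{8}$$
By (4), $LZ=(\dot U-(\kappa-1)U)NJ$. The matrix $N^{1/2}J\Sigma^{-1/2}$ has orthonormal columns and $L_*$ is invertible. Hence, for large $t$,
$$\sqrt\varepsilon\lesssim\rho+\sqrt\sigma .$$
By (8), $\dot\sigma\le2\kappa(\varepsilon-1)\sigma$. Since $\sigma\to0$ and $\rho^2$ is integrable, $\sigma=O(e^{-\kappa t})$. Thus $\varepsilon$ and $\sqrt\varepsilon$ are integrable.

From (7) and $J^T\dot N=2\kappa(Z^TU-[\,0\ \ \Sigma\,])$ we obtain
$$|\dot V|\lesssim\rho+\sqrt\varepsilon+\sqrt\sigma,$$
so the weights converge. Furthermore, $e^{2\kappa t}\Sigma$ is nondecreasing by (8), and the derivative of its log-determinant is $2\kappa\varepsilon$. It therefore has a positive definite limit. So does $S=\Sigma/\sigma$.

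*Step 2: removal of the singularity.* Let $U_1$ consist of the first $r$ columns of $U$. Use $(U_1,N_{11},N_{12},Z,S,\sigma)$ as coordinates, with $S\succ0$ and $\operatorname{tr}S=1$. Multiply the vector field (4) by $\sigma$, and denote derivatives in the new time $\int dt/\sigma$ by primes. By (7) and (8),
$$\begin{aligned}
Z'&=LZS^{-1}J^TJ+\sigma(\cdots), & \sigma'&=2\kappa\sigma(|Z|^2-\sigma),\\
U'&=LZS^{-1}J^T+\sigma(\cdots), & S'&=2\kappa(Z^TZ-|Z|^2S),
\end{aligned}$$
and $N'=\sigma(\cdots)$. The dots stand for functions that are smooth across $\sigma=0$.

The rescaled field thus extends smoothly, and it vanishes where $\sigma=0$ and $Z=0$. By Step 1, our solution converges to such a point as the new time tends to infinity. In the linearization there, $(\delta\sigma,\delta Z)$ evolves autonomously and $\delta\sigma'=0$. The spectrum therefore contains that of
$$\delta Z\mapsto L_*\,\delta Z\,S^{-1}J^TJ .$$
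The eigenvalues of $S^{-1}J^TJ$ are positive and $L_*$ has a positive eigenvalue. So the limit is linearly unstable. Apply Lemma 2.2 for each of the finitely many choices of $r$ and of the permutation. $\square$

## 4 The direct flow and the shape defect

In this section $\kappa>2\lambda_1$. A solution of (1) is defined on a maximal interval $[0,T)$. Its lifetime $T$ may be finite, as happens when $Y(0)=0$.

Define the *shape defect*
$$D=Y^TY-M^2/\kappa=M(X^TX-I/\kappa)M. \tag{9}$$
We have $\frac d{dt}Y^TY=CM+MC-2Y^TY$ and $\frac d{dt}M^2=\kappa(CM+MC-2M)$. Hence $A$ cancels from the equation for $D$:
$$\dot D=2(\psi(M)-D),\qquad \psi(\mu)=\mu-\mu^2/\kappa. \tag{10}$$
Let $\mu_1\le\dots\le\mu_p$ and $d_1\le\dots\le d_p$ be the eigenvalues of $M$ and $D$.

**Lemma 4.1** *The matrices $X$, $M$ and $Y$ are bounded on $[0,T)$, and*
$$\dot d_p\le\frac\kappa2-2d_p,\qquad \dot\mu_p\le\lambda_1-\kappa+\frac{\kappa\lambda_1d_p}{\mu_p^2}. \tag{11}$$
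*If $T<\infty$, then $(Y,M)$ has a limit at $T$, with $M(T)$ and $D(T)$ singular and $\operatorname{rank}Y(T)<p$.*

*Proof.* Put $H=A^{1/2}X$, $B=A+\kappa(I-HH^T)$ and $W=HM^{-1}H^T\succeq0$. Then $\dot H=BHM^{-1}-H$, so
$$\dot B=-\kappa(BW+WB)+2\kappa HH^T .$$
The smallest eigenvalue of $B$ cannot decrease while it is negative. Hence $H$, and with it $X$, is bounded.

The first inequality in (11) follows from $\psi\le\kappa/4$. For the second, a unit eigenvector $u$ associated with $\mu_p$ satisfies
$$u^TCu\le\lambda_1|Yu|^2/\mu_p^2\le\lambda_1(d_p/\mu_p^2+1/\kappa).$$
By (11), $M$ is bounded, and so is $Y=XM$. Thus $(Y,M)$ is Lipschitz in time. If $T<\infty$, maximality forces $M(T)$ to be singular. Since $X$ is bounded, $Y(T)$ and $D(T)$ vanish on its kernel. $\square$

Let $\Omega$ be the open set of states with $M\prec\frac\kappa2I$ and $0\prec D\prec\frac\kappa4I$. Since $M=(\kappa(Y^TY-D))^{1/2}$, the pair $(Y,D)$ is an analytic coordinate system. On $\Omega$ set
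$$K=\tfrac\kappa2\big(I-(I-4D/\kappa)^{1/2}\big),$$
so that $0\prec K\prec\frac\kappa2I$ and $\psi(K)=D$.

**Theorem 4.2** *On $\Omega$, the flow (1) is the gradient descent flow of*
$$F=\operatorname{tr}(Y^TA^{-1}Y)-\log\det K+\tfrac2\kappa\operatorname{tr}(K-M)$$
*for an analytic Riemannian metric.*

*Proof.* Differentiating $D=\psi(K)$ and (9) gives
$$\langle K^{-1},dD\rangle=d\log\det K-\tfrac2\kappa d\operatorname{tr}K,\qquad \langle M^{-1},dD\rangle=2\langle X,dY\rangle-\tfrac2\kappa d\operatorname{tr}M .$$
Therefore
$$dF=-2\langle A^{-1}\dot Y,dY\rangle-\langle K^{-1}-M^{-1},dD\rangle .$$
Define a self-adjoint operator on $\mathbb R^{p\times p}$ by
$$\mathcal PS=2M\big(S-(MS+SK)/\kappa\big)K .$$
Its eigenvalues are $2\mu k(1-(\mu+k)/\kappa)$, where $\mu$ and $k$ run over the eigenvalues of $M$ and $K$. They are positive on $\Omega$. Moreover,
$$\mathcal P(K^{-1}-M^{-1})=2(\psi(M)-\psi(K))=\dot D .$$
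So the metric $2\langle dY,A^{-1}dY\rangle+\langle dD,\mathcal P^{-1}dD\rangle$ has the required property. $\square$

**Lemma 4.3** *Every solution with $T=\infty$ eventually remains in a compact subset of $\Omega$.*

*Proof.* By (11), $\limsup d_p\le\kappa/4$. At $d_p=\kappa/4$ and $\mu_p=\kappa/2$, the bound on $\dot\mu_p$ equals $2\lambda_1-\kappa<0$. Hence eventually $\mu_p\le m$ for some $m<\kappa/2$. By (10), $\limsup d_p\le\psi(m)<\kappa/4$, and for large $t$
$$\dot D\succeq M-2D. \tag{12}$$
By (9) and the min-max principle, $d_j\lesssim\mu_j^2$ for each $j$. It therefore suffices to prove $\liminf d_j>0$ for all $j$. We use downward induction, assuming that $j=p$ or $\liminf d_{j+1}>0$.

We first claim that $-d_1\lesssim\mu_j^2$ for large $t$. This follows from (9) if $j=p$, and it is trivial at times when $\mu_j$ exceeds a fixed positive constant. Otherwise, write $D$ in an eigenbasis of $M$, split after the first $j$ vectors. Then $D_{11}=O(\mu_j^2)$ and $D_{12}=O(\mu_j)$, so $D$ differs from $\operatorname{diag}(0,D_{22})$ by $O(\mu_j)$. The $p-j$ largest eigenvalues of $D$ are bounded below by a positive constant. Hence $D_{22}\succeq cI$ when $\mu_j$ is small, and completing the square proves the claim.

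Let $h=d_1+\dots+d_j$. We have shown that $|h|\lesssim\mu_j^2$. Now $h$ is the minimum of $\operatorname{tr}(PD)$ over orthogonal projectors $P$ of rank $j$, and each such projector satisfies $\operatorname{tr}(PM)\ge\mu_j$. So (12) gives
$$\dot h\ge\mu_j-2h\ge c\sqrt{|h|}-2h .$$
While $h<0$, the quantity $\sqrt{-h}$ decreases at a rate of at least $c/2$, so $h$ reaches zero. Since $e^{2t}h$ is strictly increasing, $h$ is positive from then on. Then $\frac d{dt}\sqrt h\ge c/2-\sqrt h$, and so $\liminf h>0$. As $d_j\ge h/j$, the induction is complete. $\square$

It remains to control finite lifetimes. Let
$$\mathcal B=\{(Y,M):\ \|Y\|^2<\kappa,\ \ 0\prec M\prec\kappa I\}.$$

**Lemma 4.4** *Almost every initial state in $\mathcal B$ has $T=\infty$. So does every initial state in $\mathcal B$ with $M^2\prec\kappa Y^TY$.*

*Proof.* For an initial state in $\mathcal B$, (11) gives $d_p\le\kappa$. The bound on $\dot\mu_p$ is then negative when $\mu_p$ is close to $\kappa$. Hence $\mu_p\le m$ on $[0,T)$ for some $m<\kappa$, and (10) gives
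$$\tfrac d{dt}(e^{2t}D)\succeq c\mu_1I. \tag{13}$$
If $D(0)\succ0$, then $D$ cannot have a singular limit in finite time. By Lemma 4.1, this proves the second assertion.

*Step 1: if $T<\infty$, then $\mu_1(t)\ge c(T-t)$ near $T$.* Let $j$ be the largest index with $d_j(T)=0$. By (13), $d_j<0$ on $[0,T)$. The eigenvalues of larger index are bounded below by a positive constant near $T$.

Let $u$ be a unit eigenvector of $M$ for $\mu_1$. Write $u=u_-+u_+$ according to the negative and positive spectral subspaces of $D$. By (9), $|Du|\lesssim\mu_1$ and $|u^TDu|\lesssim\mu_1^2$. The first bound gives $|u_+|\lesssim\mu_1\to0$. Consequently
$$|d_j|\,|u_-|^2\le-u_-^TDu_-=u_+^TDu_+-u^TDu\lesssim\mu_1^2 .$$
By (13), the positive function $g=-e^{2t}d_j$ thus satisfies $\dot g\le-c\sqrt g$ near $T$. Integrating up to $T$ gives $\sqrt g\ge c(T-t)/2$. Since $\sqrt g\lesssim\mu_1$, Step 1 follows.

*Step 2: a dimension count.* For an integer $k\ge1$, let $\mathcal C_k$ be the set of initial states whose solutions satisfy
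$$T\le\min\Big(\frac18,\frac1{4\lambda_1k}\Big),\qquad |\dot Y|\le k,\qquad M(t)\succeq\frac{T-t}kI .$$
By Step 1, a solution that starts in $\mathcal B$ and has finite lifetime lies in some $\mathcal C_k$ at some rational time. It therefore suffices to show that each $\mathcal C_k$ is null.

Take two solutions starting in $\mathcal C_k$, with lifetimes $T\le\tilde T$. Denote differences by $\delta$ and arithmetic means by a bar. Then
$$\delta Y=\delta X\,\bar M+\bar X\,\delta M,\qquad \delta C=\delta X^TA\bar X+\bar X^TA\,\delta X .$$
With $q=\operatorname{tr}(\delta X^TA\,\delta X\,\bar M)$, it follows that $\langle\delta Y,A\,\delta X\rangle=q+\frac12\langle\delta C,\delta M\rangle$. Hence
$$\frac d{dt}\Big(|\delta Y|^2-\frac{|\delta M|^2}{2\kappa}\Big)=2q-2|\delta Y|^2. \tag{14}$$
Since $\bar M\succeq\frac{T-t}{2k}I$, we have $|A\,\delta X|^2\le2\lambda_1kq/(T-t)$. The equation $\delta\dot Y=A\,\delta X-\delta Y$ and the Cauchy–Schwarz inequality yield
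$$|\delta Y(t)|^2\le2|\delta Y(0)|^2+4\lambda_1k\log\frac T{T-t}\int_0^Tq .$$
The logarithm has integral $T$ over $[0,T]$. By the bound on $T$,
$$2\int_0^T|\delta Y|^2\le\frac12|\delta Y(0)|^2+2\int_0^Tq .$$
Integrating (14) and inserting this estimate gives
$$|\delta Y(0)|^2\le2|\delta Y(T)|^2+|\delta M(0)|^2/\kappa .$$
Also $|\delta Y(T)|\le|Y(T)-\tilde Y(\tilde T)|+k|T-\tilde T|$.

Thus, on $\mathcal C_k$, the initial state is a Lipschitz function of the triple $(Y(T),T,M(0))$. The matrices of rank less than $p$ form a finite union of manifolds of codimension at least $n-p+1\ge2$ in $\mathbb R^{n\times p}$. By Lemma 4.1, the triples therefore lie in a finite union of manifolds of smaller dimension than the state space. A Lipschitz image of a subset of such a union is null. $\square$

## 5 Critical gains for whitening

Two obstructions appear when the gain is small.

**Lemma 5.1** *Let $p\ge2$. The system (1) has a nonconstant periodic solution if $0<\kappa<\lambda_1$. The system (3) has one if $0<\kappa<1$.*

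*Proof.* Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $A$. Take first $p=2$. For $0<\omega<1$ put
$$\mu_\pm=\lambda_1\frac{1\pm\omega}{1+\omega^2},\quad M_0=\operatorname{diag}(\mu_+,\mu_-),\quad X_0=\lambda_1^{-1/2}v_1[\,1\ \ 1\,],\quad R=\begin{bmatrix}0&\omega\\-\omega&0\end{bmatrix}.$$
Consider $Y(t)=X_0M_0e^{tR}$ and $M(t)=e^{-tR}M_0e^{tR}$. The equation for $Y$ reduces to
$$\mu_+-\omega\mu_-=\lambda_1=\mu_-+\omega\mu_+,$$
which holds. Furthermore,
$$X_0^TAX_0-I=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad M_0R-RM_0=\omega(\mu_+-\mu_-)\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
So the lateral equation in (1) holds when $\kappa=2\lambda_1\omega^2/(1+\omega^2)$, and the one in (3) holds when $\kappa=\omega^2$. These values fill the stated intervals.

For $p>2$, append the constant columns $\sqrt{\lambda_j}\,v_j$ to $Y$ and the diagonal entries $\lambda_j$ to $M$, for $j=2,\dots,p-1$. $\square$

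The next lemma is the analogue for (3) of the stability condition for (1) in [PSC18].

**Lemma 5.2** *If $0<\kappa<\big(\frac{\lambda_1-\lambda_p}{\lambda_1+\lambda_p}\big)^2$, then every principal equilibrium of (3) is linearly unstable.*

*Proof.* By the $O_p$ symmetry, we may assume that $M=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ and that $Y$ has columns $\sqrt{\lambda_j}\,v_j$, for suitable orthonormal eigenvectors $v_j$. Let $S=e_1e_p^T+e_pe_1^T$, and consider the perturbations
$$\delta Y=av_1e_p^T+bv_pe_1^T,\qquad \delta M=mS .$$
From $\delta X=(\delta Y-X\delta M)M^{-1}$ we obtain
$$\delta C=\Big(\frac{\sqrt{\lambda_1}\,a-m}{\lambda_p}+\frac{\sqrt{\lambda_p}\,b-m}{\lambda_1}\Big)S .$$
These perturbations form an invariant subspace of the linearization, on which $\delta\dot M=\kappa(\lambda_1+\lambda_p)\delta C$. The trace on this subspace is
$$\frac{(\lambda_1-\lambda_p)^2-\kappa(\lambda_1+\lambda_p)^2}{\lambda_1\lambda_p}>0. \qquad\square$$

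The preceding results combine as follows.

**Theorem 5.3** *Let $A$ be a positive definite $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $1\le p<n$ and $\kappa>0$.*

*Consider the interneuron flow (2), with $l\ge p$ and $V(0)$ of rank $p$.*

*(i) If $\kappa>1$, every solution exists for all $t\ge0$ and $(Y,V)$ converges. For almost every initial state, the limit is a principal equilibrium.*

*(ii) If $\kappa<1$ and $p\ge2$, some solutions do not converge. If $\kappa<\big(\frac{\lambda_1-\lambda_p}{\lambda_1+\lambda_p}\big)^2$, almost no solution converges to a principal equilibrium.*

*Consider the direct flow (1), with $M(0)\succ0$.*

*(iii) If $\kappa>2\lambda_1$, then along every solution either $M$ becomes singular in finite time or $(Y,M)$ converges to an equilibrium. The initial states that lead to nonprincipal equilibria form a null set.*

*(iv) If $\kappa>2\lambda_1$, then for almost every initial state with $\|Y(0)\|^2<\kappa$ and $\|M(0)\|<\kappa$, the solution exists for all $t\ge0$ and converges to a principal equilibrium.*

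*(v) If $\kappa<\lambda_1$ and $p\ge2$, there is a nonconstant periodic solution.*

*Proof.* (i) Theorem 3.1 and Lemma 3.3 give existence and convergence. For almost every initial state the limit has $V$ of rank $p$, so it lies in the state space and is an equilibrium. Lemmas 2.2 and 2.3 exclude nonprincipal limits outside a null set.

(ii) and (v) follow from Lemmas 5.1, 5.2 and 2.2.

(iii) A finite lifetime gives the first alternative, by Lemma 4.1. Otherwise, by Lemma 4.3 and Theorem 4.2, the solution is eventually a gradient trajectory of an analytic function in a compact set. It therefore converges to an equilibrium. The last assertion follows from Lemmas 2.2 and 2.3.

(iv) Combine (iii) with Lemma 4.4. $\square$

## 6 Conclusion

Shape coordinates reveal gradient structures in two whitening networks whose learning rules combine descent and ascent. For $p\ge2$, the critical gain for convergence of all solutions of the interneuron flow is exactly 1, whatever the positive definite covariance matrix. For the direct flow, the critical gain for convergence of all solutions of infinite lifetime lies between $\lambda_1$ and $2\lambda_1$.

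We have not settled the gain $\kappa=1$ in (2) or the range $\lambda_1\le\kappa\le2\lambda_1$ in (1). Nor have we shown that finite lifetimes are exceptional for initial states outside $\mathcal B$. Networks with a leak, and the stochastic algorithms that (1) and (2) average, are not covered by our results.

## References

[Abs] P.-A. Absil, *Continuous-time flows on quotient spaces for principal component analysis*.

[CBR25] V. Centorrino, F. Bullo, and G. Russo, *Similarity matching networks: Hebbian learning and convergence over multiple time scales*, arXiv:2506.06134, 2025.

[LL26] D. Lipshutz and R. J. Lipshutz, *Global stability of a Hebbian/anti-Hebbian network for principal subspace learning*, arXiv:2601.13170, 2026.

[Loj84] S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria 1982–1983, Università di Bologna, 1984, pp. 115–117.

[LPC23] D. Lipshutz, C. Pehlevan, and D. B. Chklovskii, *Interneurons accelerate learning dynamics in recurrent neural networks for statistical adaptation*, International Conference on Learning Representations, 2023.

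[PC15] C. Pehlevan and D. B. Chklovskii, *A normative theory of adaptive dimensionality reduction in neural networks*, Advances in Neural Information Processing Systems 28, 2015.

[Plu93] M. D. Plumbley, *A Hebbian/anti-Hebbian network which optimizes information capacity by orthonormalizing the principal subspace*, Proc. IEE Conference on Artificial Neural Networks, 1993, pp. 86–90.

[PSC18] C. Pehlevan, A. M. Sengupta, and D. B. Chklovskii, *Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks?*, Neural Comput. **30** (2018), 84–124. Equation numbers refer to arXiv:1703.07914.

[Seu19] H. S. Seung, *Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation*, arXiv:1903.02536, 2019.

[Shu87] M. Shub, *Global stability of dynamical systems*, Springer, 1987.

[YHS01] S. Yoshizawa, U. Helmke, and K. Starkov, *Convergence analysis for principal component flows*, Int. J. Appl. Math. Comput. Sci. **11** (2001), 223–236.
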